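\documentclass[preprint]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cl}{class}
\DeclareMathOperator{\seed}{seed}
\DeclareMathOperator{\parent}{parent}
\DeclareMathOperator{\pivot}{pivot}
\DeclareMathOperator{\Extend}{Extend}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Enumerating maximal biclusters of similar values: an efficient algorithm for numerical datasets and a dichotomy under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perturbed bicluster with constant values (CTV) is a submatrix whose entries differ by at most $\epsilon$. It is the simplest type of numerical bicluster, yet no algorithm was known to enumerate the maximal ones with polynomial delay. We propose such an algorithm, named Seed-Close. On an $n\times m$ matrix, it lists the $q$ maximal CTV biclusters that have a prescribed minimum number of rows in time $O(n^2m^3+qnm^2)$, with delay $O(n^2m^3)$ and $O(n+m)$ words of working memory. We then determine which notions of similarity allow polynomial delay. For any hereditary class of similarity relations, with missing entries permitted, there are two cases. If the class has bounded \emph{breadth}, Seed-Close has polynomial delay and uses polynomial memory. Otherwise, under the Strong Exponential Time Hypothesis (SETH), no algorithm runs in total time $(q+1)^{1+1/1300}$ times a polynomial in the input size. In particular, CTV biclusters can be enumerated with polynomial delay in real matrices but, under SETH, not in complex matrices, even without missing entries.
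\end{abstract}

\begin{keyword}
Biclusters of similar values \sep Tolerance relations \sep Polynomial delay \sep Complexity dichotomy
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Biclustering searches a data matrix for groups of objects that behave alike on a group of attributes. The usual taxonomy \cite{MadeiraOliveira2004} begins with biclusters with constant values (CTV), and continues with more permissive types, such as biclusters with constant values on columns (CVC). With noisy data, constancy is required only up to a perturbation $\epsilon$. In Formal Concept Analysis (FCA), perturbed CTV biclusters are known as \emph{biclusters of similar values} \cite{KaytoueEtAl2011a,KaytoueEtAl2011b}.

For binary data, the maximal biclusters of 1's are the formal concepts, and algorithms such as Close-by-One \cite{Kuznetsov1999}, LCM \cite{UnoEtAl2004} and In-Close2 \cite{Andrews2011} list all of them. Veroneze \textit{et al.} \cite{VeronezeEtAl2017} asked that enumeration in numerical data meet the standard of the binary case, namely, that it be:

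\begin{enumerate}
\item Efficient: the delay is polynomial in the input size. The delay is the longest time spent before the first output, between two outputs, or after the last one.
\item Complete: no maximal bicluster is missed.
\item Correct: every output satisfies the chosen consistency criterion.
\item Non-redundant: every output is maximal and appears once.
\end{enumerate}

Their algorithm RIn-Close\_CVC addresses CVC biclusters. Veroneze and Von Zuben \cite{VeronezeVonZuben2018} later removed its symbol table, so that memory no longer grows with the output. Both papers also define perturbed CTV biclusters, but neither gives an algorithm for them. Although every CTV bicluster is a CVC bicluster, the two enumeration problems are different, because maximality depends on the type. Dedicated CTV algorithms exist \cite{BessonEtAl2007,KaytoueEtAl2011a,KaytoueEtAl2011b}, but, as far as we know, none has a polynomial bound on the time per bicluster. The best guarantee we know of is incremental polynomial time, which follows from general results on hypergraphs (see Section~\ref{sec:recap}).

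We propose an algorithm, Seed-Close, that has the four properties for perturbed CTV biclusters and needs no symbol table. Apart from an additive polynomial term, its cost per bicluster is $O(nm^2)$, the bound that In-Close2 has on binary data. It accepts missing entries and a minimum number of rows.

In FCA, similarity is modeled by a reflexive and symmetric relation, of which $|x-y|\le\epsilon$ is one example. So one may ask which similarity relations allow an efficient enumeration. Our main result answers this question for every hereditary class of relations, assuming the Strong Exponential Time Hypothesis (SETH) and permitting missing entries. The answer depends on one parameter, the breadth. If it is bounded, Seed-Close is efficient. If it is unbounded, no algorithm is efficient, whatever memory it uses. Thus, under SETH, one algorithm without a symbol table covers all the efficient cases. For vector-valued entries compared in a norm, the breadth is bounded exactly when the norm is polyhedral.

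Section~\ref{sec:bic} fixes the notation and introduces the breadth. Section~\ref{sec:recap} reviews earlier algorithms and lower bounds. Section~\ref{sec:alg} presents Seed-Close. Section~\ref{sec:lower} proves the lower bounds and the dichotomy, and Section~\ref{sec:conclusion} concludes.

\section{Biclustering}
\label{sec:bic}

Our notation extends that of \cite{VeronezeVonZuben2018}.

A \emph{similarity relation} is a reflexive and symmetric relation $\sim$ on a set $W$ of values. A \emph{clique} is a set of pairwise similar values, and a \emph{tolerance class} is an inclusion-maximal clique. Let $\mathbf{A}_{n\times m}$ be a matrix with rows $X=\{1,\dots,n\}$, columns $Y=\{1,\dots,m\}$ and entries $a_{ij}\in W\cup\{\bot\}$. The symbol $\bot$ marks a missing entry. As in \cite{VeronezeVonZuben2020}, biclusters must avoid missing entries. We write $\val(I,J)=\{a_{ij} \mid i\in I, j\in J\}$.

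\begin{mydef}[Bicluster of similar values]
A pair $(I,J)$ of non-empty sets $I\subseteq X$ and $J\subseteq Y$ is a \emph{correct} bicluster if $\val(I,J)$ does not contain $\bot$ and is a clique. When $W=\mathbb{R}$ and $x\sim y$ means $|x-y|\le\epsilon$, the correct biclusters are called \emph{CTV biclusters}.
\end{mydef}

A class $\mathcal{C}$ of finite similarity relations is \emph{hereditary} if it is closed under renaming and deleting values. The problems that we study are:\\

\noindent\textbf{Problem 1}: Given a numerical matrix, $\epsilon\ge0$ and $minRow\ge1$, list the maximal CTV biclusters with at least $minRow$ rows.\\

\noindent\textbf{Problem 2} (for a fixed hereditary class $\mathcal{C}$): Given a relation in $\mathcal{C}$ as a table, a matrix over its values and $\bot$, and $minRow\ge1$, list the maximal biclusters with at least $minRow$ rows.\\

In both problems, $q$ is the number of biclusters to be listed. In Problem~1, an entry occupies one word, and additions and comparisons have unit cost. Working memory excludes the read-only input and the output.

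\subsection{Maximality and other properties}

\begin{mydef}[Maximal bicluster]
A correct bicluster $(I,J)$ is \emph{row-maximal} if it ceases to be correct when any further row is added to $I$. It is \emph{maximal} if, in addition, it ceases to be correct when any further column is added to $J$.
\end{mydef}

Correctness is anti-monotone: every non-empty submatrix of a correct bicluster is correct. For a correct $(I,J)$, let $\Extend(I,J)$ be obtained by scanning first the rows and then the columns in increasing order, and adding each one that preserves correctness. By anti-monotonicity, the result is maximal. Its row-set is larger than $I$ exactly when $(I,J)$ is not row-maximal.

\begin{mydef}[Breadth]
\label{def:breadth}
The \emph{breadth} of a similarity relation is the supremum of the numbers $k$ for which there are pairwise similar values $x_1,\dots,x_k$ and values $y_1,\dots,y_k$ such that
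\begin{equation}
x_i\sim y_j \iff i\neq j .
\label{eq:breadth}
\end{equation}
\end{mydef}

The name is borrowed from lattice theory. For $Q\subseteq W$, let $Q^\sim$ be the set of values that are similar to all members of $Q$.

\begin{lemm}
\label{lem:small}
If the breadth is at most $k$, where $k\ge1$, then every non-empty finite clique $Q$ has a subset $Q_0$ with $1\le|Q_0|\le k$ and $Q_0^\sim=Q^\sim$.
\end{lemm}
\begin{proof}
Take a minimal non-empty subset $Q_0=\{x_1,\dots,x_s\}$ with $Q_0^\sim=Q^\sim$. If $s\ge2$, minimality gives, for each $i$, a value $y_i\in(Q_0\setminus\{x_i\})^\sim\setminus Q_0^\sim$. These values satisfy Eq.~\ref{eq:breadth}, so $s\le k$.
\end{proof}

Two relations on $2k$ values satisfying Definition~\ref{def:breadth} have a special role. In the \emph{spider}, the values $y_1,\dots,y_k$ are pairwise dissimilar. In the \emph{cocktail party}, they are pairwise similar, so the only dissimilar pairs are the pairs $\{x_i,y_i\}$.

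\begin{lemm}
\label{lem:ramsey}
A hereditary class of unbounded breadth contains all spiders or all cocktail parties.
\end{lemm}
\begin{proof}
The $2k$ values in Definition~\ref{def:breadth} are distinct. If $k$ is large, Ramsey's theorem gives a large set of indices on which the $y_i$ are pairwise similar or pairwise dissimilar. So the class contains arbitrarily large spiders or arbitrarily large cocktail parties, and the smaller ones follow by heredity.
\end{proof}

A norm on $\mathbb{R}^D$ is \emph{polyhedral} if $\|x\|=\max_{1\le l\le s}\langle f_l,x\rangle$ for finitely many vectors $f_l$.

\begin{lemm}
\label{lem:norm}
For $\epsilon>0$, the relation $\|x-y\|\le\epsilon$ on $\mathbb{R}^D$ has finite breadth if and only if the norm is polyhedral. A norm given by $s$ vectors has breadth at most $s$.
\end{lemm}
\begin{proof}
Let the norm be polyhedral, and take values as in Definition~\ref{def:breadth}. For each $i$, some $f_l$ has $\langle f_l,y_i-x_i\rangle>\epsilon$, while $\langle f_l,y_i-x_j\rangle\le\epsilon$ for all $j\ne i$. So $x_i$ is the unique minimizer of $\langle f_l,\cdot\rangle$ among $x_1,\dots,x_k$, which gives $k\le s$.

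For the converse, scale so that $\epsilon=1$. A norm is differentiable on a dense set. Its gradient $f$ at a point $p$ satisfies $\langle f,p\rangle=\|p\|$ and $\langle f,x\rangle\le\|x\|$ for all $x$. Hence a norm with finitely many gradients is polyhedral. Otherwise, for any $k\ge2$, take points $p_1,\dots,p_k$ of norm 1 with distinct gradients $f_1,\dots,f_k$. All gradients have dual norm 1, so the Euclidean unit vectors $e_i$ in their directions are distinct. By the Cauchy--Schwarz inequality, there are numbers $\tau_i$ with $\max_{j\ne i}\langle f_i,e_j\rangle<\tau_i<\langle f_i,e_i\rangle$. Put $x_j=-\eta e_j$ and $y_i=(1-\eta\tau_i)p_i$. Then
\begin{equation*}
\|y_i-x_j\|=1+\eta\,(\langle f_i,e_j\rangle-\tau_i)+o(\eta).
\end{equation*}
For small $\eta>0$, Eq.~\ref{eq:breadth} holds and the $x_j$ are pairwise similar.
\end{proof}

\subsection{Tolerance classes as formal contexts}
\label{subsec:fca}

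A tolerance class $M$ turns $\mathbf{A}$ into a binary matrix, or formal context, whose 1's are the cells with a value in $M$. Its derivation operators are
\begin{equation}
I^{\uparrow M}=\{j\in Y \mid a_{ij}\in M,\ \forall i\in I\},\qquad
J^{\downarrow M}=\{i\in X \mid a_{ij}\in M,\ \forall j\in J\}.
\end{equation}
For a non-empty finite clique $Q$, we fix a tolerance class $\cl(Q)\supseteq Q$. In Problem~1, it is the interval $[\min Q,\min Q+\epsilon]$. In Problem~2, it is obtained by adding values greedily in a fixed order.

\section{Recap}
\label{sec:recap}

\subsection{Algorithms for biclusters of similar values}

In a single context, the algorithms of the Close-by-One family \cite{Kuznetsov1999,Andrews2011} pass from a concept to a descendant by intersecting its row-set with one more column and closing the result. A canonicity test prevents repetitions. In-Close2 lists $q$ concepts in time $O(qnm^2)$ in this way. We will use the same step with a different test.

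For perturbed CTV biclusters, NBS-Miner \cite{BessonEtAl2007} explores the lattice of submatrices with pruning and propagation. The methods of Kaytoue \textit{et al.} \cite{KaytoueEtAl2011a,KaytoueEtAl2011b}, including TriMax, use the contexts of Subsection~\ref{subsec:fca}. See \cite{VeronezeEtAl2017} for a comparison. The difficulty is that a concept of one context may be extensible in another one. For instance, let $\epsilon=1$ and take an $s\times s$ matrix with 2 on the diagonal and 1 elsewhere. Add a row and a column whose only non-missing entry is a 0 in their common cell. There are two maximal biclusters, but the context of the class $\{0,1\}$ has at least $2^s-2$ concepts.

Going through CVC biclusters does not avoid this problem. For $\epsilon=1$, the $s\times s$ matrix with $a_{jj}=10j+2$ and $a_{ij}=10j$ for $i\ne j$ has $2s$ maximal CTV biclusters and exponentially many maximal CVC biclusters.

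\subsection{General upper and lower bounds}

An incorrect bicluster contains an incorrect bicluster with at most two rows and two columns. So, apart from at most two sets with an empty side, the maximal biclusters are the maximal independent sets of a hypergraph whose edges have at most four vertices. Such sets can be listed in incremental polynomial time \cite{EiterGottlob1995}, that is, with a delay polynomial in the input size and in the number of previous outputs. This covers Problems~1 and~2 for $minRow=1$, but it is not efficient in our sense.

The closest lower bound is due to Mary \cite{Mary2026}, following the work of Kobayashi \textit{et al.} \cite{KobayashiEtAl2026} on hypergraph dualization. Mary showed that, under SETH, polynomial delay is impossible for the class of all hypergraphs with edges of size at most four. That result motivated Section~\ref{sec:lower}. It does not imply our bounds, because a matrix over a prescribed class of relations gives a very special hypergraph.

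SETH \cite{ImpagliazzoPaturi2001} states that, for every $\delta>0$, there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. We use it together with the following result.

\begin{lemm}[Sparsification \cite{ImpagliazzoEtAl2001}]
\label{lem:sparse}
For all $\kappa$ and $\delta>0$, there is a constant $\Delta$ with the following property. Any $\kappa$-CNF formula on $\nu$ variables can be rewritten, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ $\kappa$-CNF formulas on the same variables, each with at most $\Delta\nu$ clauses.
\end{lemm}

\section{Seed-Close}
\label{sec:alg}

In this section, the breadth is at most a constant $k\ge1$. In Problem~1, we have $k=2$.

Let $T$ be a maximal bicluster. By Lemma~\ref{lem:small}, $T$ has a non-empty set of at most $k$ cells whose set of values $Q_0$ satisfies $Q_0^\sim=\val(T)^\sim$. We fix one such set of cells and call it $\seed(T)$. In Problem~2, it is the lexicographically first one. In Problem~1, it consists of the first cell of $T$ with the minimum value and the first cell with the maximum value.

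\begin{lemm}
\label{lem:seed}
Let $T=(I,J)$ be a maximal bicluster, and let $M$ be any tolerance class that contains the values of $\seed(T)$. Then $\val(T)\subseteq M$ and $J=I^{\uparrow M}$.
\end{lemm}
\begin{proof}
Since $M$ is a clique containing $Q_0$, we have $M\subseteq Q_0^\sim=\val(T)^\sim$. So $M\cup\val(T)$ is a clique, and the maximality of $M$ gives $\val(T)\subseteq M$. Now $(I,I^{\uparrow M})$ is correct and contains $T$, so it is equal to $T$.
\end{proof}

Thus, any bicluster that contains the seed of $T$ supplies a context in which $T$ is a concept. We will give $T$ a parent that contains its seed, and traverse the resulting forest by reverse search \cite{AvisFukuda1996}. The idea of ordering the elements of each solution in its own way, here with the seed first, also underlies proximity search \cite{ConteUno2019}.

For $T=(I,J)$, let $J_0$ be the set of columns of $\seed(T)$. Adding the other columns of $J$ one at a time, in increasing order, gives a chain $J_0\subset J_1\subset\dots\subset J$. Let $l$ be the least index such that $(I,J_l)$ is row-maximal. It exists because $T$ is maximal. If $l=0$, we call $T$ a \emph{root}. Otherwise, $\pivot(T)$ is the column in $J_l\setminus J_{l-1}$, and
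\begin{equation}
\parent(T)=\Extend(I,J_{l-1}).
\end{equation}
The parent is a maximal bicluster. It has \emph{strictly more rows} than $T$, because $(I,J_{l-1})$ is not row-maximal.

\begin{lemm}
\label{lem:step}
Let $T=(I,J)$ be a maximal bicluster.
\begin{enumerate}
\item[(a)] If $T$ is a root and $M=\cl(Q_0)$, then $I=J_0^{\downarrow M}$ and $J=I^{\uparrow M}$.
\item[(b)] If $T$ has parent $(I',J')$ and pivot $j$, and $M=\cl(\val(I',J'))$, then $j\notin J'$, $I=I'\cap\{j\}^{\downarrow M}$ and $J=I^{\uparrow M}$.
\end{enumerate}
\end{lemm}
\begin{proof}
In both cases, $M$ contains the values of the seed. In case (b), this is because the parent contains $(I,J_0)$. So Lemma~\ref{lem:seed} gives $\val(T)\subseteq M$ and $J=I^{\uparrow M}$.

Let $G=J_0^{\downarrow M}$ in case (a), and $G=I'\cap\{j\}^{\downarrow M}$ in case (b). Then $I\subseteq G$. All entries of $(G,J_l)$ lie in $M$, where in case (b) we use $J_{l-1}\subseteq J'$. So $(G,J_l)$ is correct. Since $(I,J_l)$ is row-maximal, $G=I$. Finally, $j\in J'$ would give $G=I'\ne I$.
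\end{proof}

Algorithms~\ref{alg:main} and~\ref{alg:explore} show the pseudocode of Seed-Close. The first one finds the roots, and the second one finds the descendants of a bicluster. Note that each bicluster chooses the context in which its children are computed.

\begin{algorithm}
\caption{\textit{Seed-Close}}
\label{alg:main}
\begin{algorithmic}[1]
\small
\FOR{each non-empty set $\sigma$ of at most $k$ non-missing cells whose values form a clique}
  \STATE $M\leftarrow\cl(\text{values of }\sigma)$
  \STATE $G\leftarrow(\text{columns of }\sigma)^{\downarrow M}$; \ $T\leftarrow(G,G^{\uparrow M})$
  \IF{$|G|\ge minRow$ \AND $T$ is maximal \AND $T$ is a root \AND $\seed(T)=\sigma$}
    \STATE Explore$(T)$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Explore$((I,J))$}
\label{alg:explore}
\begin{algorithmic}[1]
\small
\REQUIRE Maximal bicluster $(I,J)$
\STATE Output $(I,J)$
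\STATE $M\leftarrow\cl(\val(I,J))$
\FOR{each $j\in Y\setminus J$, in increasing order}
  \STATE $G\leftarrow I\cap\{j\}^{\downarrow M}$; \ $T\leftarrow(G,G^{\uparrow M})$
  \IF{$|G|\ge minRow$ \AND $T$ is maximal \AND $T$ is not a root}
    \IF{$\pivot(T)=j$ \AND $\parent(T)=(I,J)$}
      \STATE Explore$(T)$
    \ENDIF
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The recursion needs no stack. When the call on a non-root $T$ ends, we recompute $\parent(T)$ and resume its loop after $\pivot(T)$. When the call on a root ends, we resume the loop of Algorithm~\ref{alg:main} after $\seed(T)$.

\textbf{Worst-case complexity} - Algorithm~\ref{alg:main} tests $O((nm)^k)$ candidates, and each call of Algorithm~\ref{alg:explore} tests at most $m$. A branch of the forest has at most $n$ biclusters, because the row-sets shrink. So $O(nm+(nm)^k)$ candidates are tested between two outputs. For fixed $k$, each test takes polynomial time.

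In Problem~1, a test takes time $O(nm)$ and $O(n+m)$ words. Indeed, the closure, the seed, the maximality test and $\Extend$ each need one pass that maintains a minimum and a maximum. All the biclusters $(I,J_0),(I,J_1),\dots$ have the same minimum and maximum as $T$. Hence, in time $O(m)$, we find the first index at which a given row outside $I$ can no longer be added. The index $l$ is the largest of these indices, or 0 if $I=X$. Moreover, the candidate in Algorithm~\ref{alg:main} depends only on the minimum cell of $\sigma$ and on the column of its maximum cell. So it suffices to loop over the $nm^2$ pairs formed by a cell and a column, and to accept a root when its seed matches the pair. This gives total time $O(n^2m^3+qnm^2)$ and delay $O(n^2m^3)$.

\begin{theorem}
\label{thm:alg}
Seed-Close is an (1) efficient, (2) complete, (3) correct and (4) non-redundant algorithm for Problem~1, and for Problem~2 on every class of bounded breadth. Its working memory is polynomial in the input size. For Problem~1, it has total time $O(n^2m^3+qnm^2)$, delay $O(n^2m^3)$ and working memory $O(n+m)$.
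\end{theorem}
\begin{proof}
We check the four properties in turn.

\noindent(1) Efficiency: The bounds on time, delay and memory were obtained above.

\noindent(2) Completeness: Let $T$ be a maximal bicluster with at least $minRow$ rows. We use downward induction on the number of rows. If $T$ is a root, Lemma~\ref{lem:step}(a) shows that it is built and accepted for $\sigma=\seed(T)$. Otherwise, its parent has more rows, so the parent is explored. By Lemma~\ref{lem:step}(b), that call builds and accepts $T$ for $j=\pivot(T)$.

\noindent(3) Correctness: All entries of an accepted candidate lie in one tolerance class, and its number of rows is tested. Its column-set is non-empty, since it contains $j$ or the columns of $\sigma$.

\noindent(4) Non-Redundancy: Maximality is tested directly. A root is accepted only for its own seed. Any other bicluster is accepted only in the call on its own parent, and only for its own pivot. By the same induction, each bicluster is explored once.
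\end{proof}

\section{Limits of Efficient Enumeration}
\label{sec:lower}

By Lemma~\ref{lem:ramsey}, it remains to treat spiders and cocktail parties. We will encode a formula on $\nu$ variables in a small matrix, so that its maximal biclusters reveal whether the formula is satisfiable. The main work is to ensure that an unsatisfiable formula gives far fewer than $2^\nu$ maximal biclusters. For this, every partial solution will be absorbed by a large bicluster.

Throughout the section, $\varphi$ is a $\kappa$-CNF formula with $\nu$ variables and at most $\Delta\nu$ clauses. The constants $\kappa$ and $\Delta$ are fixed, and $\nu$ is large. We put $h=\lceil\log_2\nu\rceil$ and $d=2^h$.

\subsection{The matrix of a formula}
\label{subsec:matrix}

Let $b=2h$ for spiders and $b=1300h$ for cocktail parties, and let $t=\lceil\nu/b\rceil$. Note that $2t\le d$ and $t=o(\nu)$. We need a set $\Omega$ of $2^b$ \emph{points} and, for each \emph{color} $c\in\{1,\dots,2t\}$, a partition of $\Omega$ into \emph{lines} of color $c$. Two distinct points must lie on at most one common line. If they lie on one, we call them \emph{collinear}. These line systems are given in the next two subsections.

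After adding unused variables, split the variables into $t$ \emph{blocks} of size $b$, and identify the assignments of each block with $\Omega$. Split the clauses into $t$ \emph{groups} of at most $\lceil\Delta\nu/t\rceil$ clauses. Let $Z_g$ be the set of blocks that have a variable occurring in group $g$. Then $|Z_g|\le K$ for some $K=O(\log\nu)$.

The matrix has a row $(i,u)$ for each block $i$ and each point $u\in\Omega$. It has a column $(g,\beta)$ for each group $g$ and each assignment $\beta\in\Omega^{Z_g}$ that satisfies all clauses of the group. It also has one extra row and one extra column, both denoted by $\star$. We use the pairs of values $x_c,y_c$ for $1\le c\le 2t$. We also use a value $x_0$ whose partner never occurs, so that $x_0$ is similar to every value in the matrix. The entries are:

\begin{itemize}
\item $x_0$ in row $\star$ and column $\star$;
\item $x_i$ in row $(i,u)$ and column $\star$;
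\item $x_{t+g}$ in row $\star$ and column $(g,\beta)$;
\item in row $(i,u)$ and column $(g,\beta)$ with $i\in Z_g$,
\begin{equation}
\begin{cases}
x_0 & \text{if } u=\beta_i,\\
y_c & \text{if $u\neq\beta_i$ and both lie on a line of color } c,\\
\bot & \text{otherwise.}
\end{cases}
\label{eq:entries}
\end{equation}
\end{itemize}

The remaining cells, those with $i\notin Z_g$, are called \emph{spare}. For now, they contain $x_0$. The matrix can be built in time $2^{O(\log^2\nu)}$.

\begin{lemm}
\label{lem:sat}
The formula $\varphi$ is satisfiable if and only if some maximal bicluster contains all the values $x_1,\dots,x_{2t}$.
\end{lemm}
\begin{proof}
Let $\alpha\in\Omega^t$ satisfy $\varphi$. Take the rows $\star$ and $(i,\alpha_i)$ for all $i$, and the columns $\star$ and $(g,\alpha|_{Z_g})$ for all $g$. This bicluster has the values $x_0,\dots,x_{2t}$. So it is correct, and it extends to a maximal one.

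Conversely, a correct bicluster containing $x_1,\dots,x_{2t}$ has a row $(i,\alpha_i)$ for each block and a column $(g,\beta)$ for each group. It contains neither $\bot$ nor any $y_c$. By Eq.~\ref{eq:entries}, each such $\beta$ is a restriction of $\alpha$. So $\alpha$ satisfies all clauses.
\end{proof}

Let $(I,J)$ be a maximal bicluster. Its \emph{pattern} records the set $R$ of blocks with a row in $I$, the set $C$ of groups with a column in $J$, and whether $\star\in I$ and $\star\in J$. There are at most $2^{2t+2}=2^{o(\nu)}$ patterns. The pattern determines the set
\begin{equation*}
F=\{c\in\{1,\dots,2t\} \mid x_c\notin\val(I,J)\}
\end{equation*}
of \emph{free} colors. A value $y_c$ can occur in $(I,J)$ only if $c\in F$. If $\varphi$ is unsatisfiable, then $F\ne\emptyset$ by Lemma~\ref{lem:sat}. For a block $i$, let
\begin{equation*}
U_i=\{u \mid (i,u)\in I\},\qquad V_i=\{\beta_i \mid (g,\beta)\in J,\ i\in Z_g\}.
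\end{equation*}
The block is \emph{shared} if both sets are non-empty. This too is determined by the pattern. By Eq.~\ref{eq:entries}, any $u\in U_i$ and $v\in V_i$ are equal or lie on a line of a free color.

\subsection{Spiders}

Here $\Omega$ is the plane $\mathbb{F}_d^2$. We identify the colors with distinct elements of $\mathbb{F}_d$. The lines of color $c$ are the $d$ lines of slope $c$.

\begin{lemm}
\label{lem:spider}
If the values form a spider and $\varphi$ is unsatisfiable, then the matrix has at most $2^{\nu/2+o(\nu)}$ maximal biclusters.
\end{lemm}
\begin{proof}
In a spider, at most one of the values $y_c$ occurs in a maximal bicluster $(I,J)$. Let $c$ be its color if there is one, and any free color otherwise. In both cases, $c\in F$. For a shared block $i$, each point of $U_i$ lies on the same line of color $c$ as each point of $V_i$. Hence $U_i\cup V_i$ is contained in one line $L_i$ of color $c$. For the other blocks, put $L_i=\Omega$.

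Take all rows $(i,u)$ with $i\in R$ and $u\in L_i$. Take all columns $(g,\beta)$ with $g\in C$ and $\beta_i\in L_i$ for every $i\in Z_g$. Add the extra row and column as the pattern prescribes. This bicluster contains $(I,J)$. It has no missing entry, and its values are among $x_0$, $y_c$ and the $x_{c'}$ with $c'\notin F$. So it is correct, and it is equal to $(I,J)$ by maximality.

Therefore, $(I,J)$ is determined by its pattern, the color $c$ and the lines $L_i$. This leaves at most $2^{2t+2}\cdot2t\cdot d^{\,t}=2^{\nu/2+o(\nu)}$ possibilities.
\end{proof}

\subsection{Cocktail parties}

In a cocktail party, different values $y_c$ may occur together. So $V_i$ could be a single point while $U_i$ contains several lines through it, and there are too many such configurations. We use the spare cells to exclude them in almost all blocks. This requires another line system.

Let $r=1298h$. We choose a vector $\chi_c\in\mathbb{F}_2^r$ for each color, and $d^2$ further vectors in $\mathbb{F}_2^r$, called \emph{masks}, such that
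\begin{equation}
\text{any seven of these vectors take each of the $2^7$ bit patterns in some position.}
\label{eq:universal}
\end{equation}
This is an independent family in the sense of Kleitman and Spencer \cite{KleitmanSpencer1973}, and the usual greedy construction applies. There are at most $2^7(2d^2)^7=2^{14h+14}$ requirements, and a uniformly random position meets each one with probability $1/128$. By the method of conditional expectations, we find in time $d^{O(1)}$ a position that meets at least a fraction $1/128$ of the outstanding requirements. After $r$ positions, at most $2^{14h+14}\exp(-r/128)<2^{14-0.6h}<1$ requirements remain.

A point is a pair $(z,\mu)$, where $z\in\mathbb{F}_2^r$ and $\mu$ is a mask. So $|\Omega|=2^rd^2=2^b$. For $\zeta\in\mathbb{F}_2^r$, the line of color $c$ with \emph{name} $\zeta$ is
\begin{equation}
\{(z,\mu) \mid z+\chi_c\,\mu=\zeta\},
\label{eq:line}
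\end{equation}
where the product is taken position by position. A line has exactly one point for each mask, and there are at most $d\,2^r$ lines in total. If $\mu_e=0$, we say that the point $(z,\mu)$ \emph{shows} the bit $z_e$ at position $e$. If $\mu_e=1$, it shows nothing there.

\begin{lemm}
\label{lem:lines}
This line system has the following properties.
\begin{enumerate}
\item[(a)] Every bit shown by a point of a line agrees with the name of the line.
\item[(b)] If $u'\ne u$ and $u''\ne u$ lie on lines of different colors through $u$, then $u'$ and $u''$ show opposite bits at some position.
\item[(c)] Two distinct points lie on at most one common line, and three pairwise collinear points lie on one line.
\item[(d)] If two distinct points are not collinear, then at most two points are collinear with both.
\end{enumerate}
\end{lemm}
\begin{proof}
Part (a) is immediate from Eq.~\ref{eq:line}.

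For (b), let the colors be $c\ne c'$, and write $u=(z,\mu)$, $u'=(z',\mu')$ and $u''=(z'',\mu'')$. Both $\mu'$ and $\mu''$ differ from $\mu$. By Eq.~\ref{eq:universal}, there is a position $e$ in which $\mu$ and $\chi_{c'}$ are 1, while $\mu'$, $\mu''$ and $\chi_c$ are 0. There, $u'$ shows $z_e$ and $u''$ shows $z_e+1$.

In the situation of (b), the points $u'$ and $u''$ are therefore distinct, and by (a) they are not collinear. This proves (c).

For (d), let the two points be $(z,\mu)$ and $(z',\mu')$. Consider a point with mask $\omega$ that is joined to them by lines of colors $c_1$ and $c_2$, respectively. Then $c_1\ne c_2$, $\omega\notin\{\mu,\mu'\}$, and
\begin{equation*}
z+z'=\chi_{c_1}(\mu+\omega)+\chi_{c_2}(\omega+\mu').
\end{equation*}
Consider any such point again, now with mask $\omega'$ and colors $c_3\ne c_4$. In every position in which $\mu$ and $\mu'$ vanish, we get
\begin{equation*}
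(\chi_{c_1}+\chi_{c_2})\,\omega=(\chi_{c_3}+\chi_{c_4})\,\omega'.
\end{equation*}
If $\omega\ne\omega'$, Eq.~\ref{eq:universal} gives such a position with $\omega=\chi_{c_1}=1$ and $\omega'=\chi_{c_2}=0$, a contradiction. So $\omega=\omega'$. If $c_3\notin\{c_1,c_2\}$, it gives such a position with $\omega=\chi_{c_3}=1$ and $\chi_{c_1}=\chi_{c_2}=\chi_{c_4}=0$, again a contradiction. The point is determined by $\omega'$ and $c_3$, so there are at most two possibilities.
\end{proof}

We now redefine the spare cells. For each block $i$ and position $e$, take a new dissimilar pair $w_{i,e}^0,w_{i,e}^1$ of the cocktail party. For $u\in\Omega$, let $D(i,e,u)=w_{i,e}^a$ if $u$ shows the bit $a$ at position $e$, and let $D(i,e,u)=x_0$ if it shows nothing there.

Take a prime $p$ with $\lceil\sqrt t\,\rceil\le p\le2\lceil\sqrt t\,\rceil$. Identify the blocks with distinct pairs $i=(i_1,i_2)\in\mathbb{F}_p^2$, and do the same with the groups. A \emph{label} is a pair $(l,e)$ with $0\le l\le K$ and $1\le e\le r$. There are $\Lambda=(K+1)r=O(\log^2\nu)$ labels, so we may identify them with distinct elements of $\mathbb{F}_p$. Put $\lambda(i,g)=i_2-g_1i_1-g_2$. The spare cell in row $(i,u)$ and column $(g,\beta)$ now contains
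\begin{equation}
\begin{cases}
D(i,e,u) & \text{if } \lambda(i,g)=(0,e),\\
D(i',e,\beta_{i'}) & \text{if $\lambda(i,g)=(l,e)$, $1\le l\le|Z_g|$, and $i'$ is the $l$-th block of } Z_g,\\
x_0 & \text{otherwise.}
\end{cases}
\label{eq:spare}
\end{equation}
In the first case, the value depends only on the row and on $g$, and we say that the row \emph{displays} it to group $g$. In the second case, it depends only on the column and on $i$, and we say that the column displays it to block $i$.

Lemma~\ref{lem:sat} remains true. In the bicluster of a satisfying assignment $\alpha$, the new values have the form $D(i,e,\alpha_i)$, so no dissimilar pair occurs. The converse direction did not use the spare cells.

Fix a maximal bicluster $(I,J)$. We call a shared block $i$ \emph{visible} if $D(i,e,u)\in\val(I,J)$ for all $u\in U_i\cup V_i$ and all positions $e$.

\begin{lemm}
\label{lem:visible}
All but $O(t^{3/4}\log^3\nu)=o(t)$ shared blocks are visible.
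\end{lemm}
\begin{proof}
Let $s=\lfloor p(K+\sqrt p)\rfloor+1=O(t^{3/4})$. We first claim that, for any label, any set $R'$ of $s$ blocks and any set $C'$ of $s$ groups, some pair $(i,g)\in R'\times C'$ with $i\notin Z_g$ has $\lambda(i,g)$ equal to that label.

This is the standard second-moment bound for incidences. A uniformly random non-vertical affine line $\ell$ of $\mathbb{F}_p^2$ contains a given element with probability $1/p$, and two given elements with probability at most $1/p^2$. So $|\ell\cap R'|$ has mean $s/p$ and variance at most $s/p$. Summing over the $p^2$ such lines gives
\begin{equation*}
\sum_{\ell}\left(|\ell\cap R'|-s/p\right)^2\le ps .
\end{equation*}
For each $g\in C'$, the solutions $i\in\mathbb{F}_p^2$ for the given label form such a line, and these $s$ lines are distinct. If the claim failed, each of them would meet $R'$ in at most $K$ elements. Their contribution to the sum would be at least $s(s/p-K)^2>ps$. This proves the claim.

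If $|R|<s$ or $|C|<s$, there are at most $(K+1)s$ shared blocks, and we are done. Otherwise, say that a block $i$ lacks a label if no $g\in C$ with $i\notin Z_g$ gives that label. Likewise, a group $g$ lacks a label if no $i\in R\setminus Z_g$ gives it. By the claim, each label is lacked by fewer than $s$ blocks and by fewer than $s$ groups. Discard the blocks that lack a label, and the blocks in $Z_g$ for every group $g$ that lacks a label. At most $(K+1)\Lambda s$ blocks are discarded. By Eq.~\ref{eq:spare}, every other shared block is visible.
\end{proof}

\begin{lemm}
\label{lem:cocktail}
If the values form a cocktail party and $\varphi$ is unsatisfiable, then the matrix with the spare cells of Eq.~\ref{eq:spare} has at most $2^{(1-1/1300)\nu+o(\nu)}$ maximal biclusters.
\end{lemm}
\begin{proof}
Let $(I,J)$ be a maximal bicluster, and recall that $F\ne\emptyset$. Let $\Gamma(v)$ be the union of the lines of free colors through a point $v$. To each block $i$ we assign a \emph{description} $(A_i,B_i,\zeta_i)$, with $A_i,B_i\subseteq\Omega$ and $\zeta_i\in\mathbb{F}_2^r$, such that:
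\begin{enumerate}
\item[($i$)] $U_i\subseteq A_i$ and $V_i\subseteq B_i$;
\item[($ii$)] $u\in\Gamma(v)$ for all $u\in A_i$ and $v\in B_i$;
\item[($iii$)] if $w_{i,e}^a$ occurs in $(I,J)$, then $a$ is the bit of $\zeta_i$ at position $e$.
\end{enumerate}
A vector satisfying ($iii$) always exists, because $(I,J)$ is correct.

\emph{The pattern and the descriptions determine $(I,J)$.} Call $w_{i,e}^a$ forbidden if $a$ is not the bit of $\zeta_i$ at position $e$. Take all rows $(i,u)$ with $i\in R$ and $u\in A_i$ that display no forbidden value to a group of $C$. Take all columns $(g,\beta)$ with $g\in C$ and $\beta_i\in B_i$ for every $i\in Z_g$ that display no forbidden value to a block of $R$. Add the extra row and column as the pattern prescribes. By ($i$) and ($iii$), this bicluster contains $(I,J)$. By ($ii$), it has no missing entry, and it contains $y_c$ only for $c\in F$. It contains no $x_c$ with $c\in F$ and no forbidden value. So it misses at least one member of every dissimilar pair, and it is correct. By maximality, it is equal to $(I,J)$.

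It remains to choose the descriptions and to count them for a fixed pattern.

\emph{Blocks that are not shared.} Put $(A_i,B_i)=(\Omega,\emptyset)$ if $i\in R$, and $(A_i,B_i)=(\emptyset,\Omega)$ otherwise. There are $2^r$ possible descriptions.

\emph{Visible blocks.} We show that $U_i\cup V_i$ lies on one line $L$ of a free color. If it is a single point, this holds because $F\ne\emptyset$. Otherwise, there are distinct points $u\in U_i$ and $v\in V_i$, and they lie on a line $L$ of a free color. A point $v'\in V_i\setminus L$ would lie on another line through $u$. By Lemma~\ref{lem:lines}(b), $v$ and $v'$ would show opposite bits at some position $e$. By visibility, $(I,J)$ would then contain both $w_{i,e}^0$ and $w_{i,e}^1$, which is impossible. So $V_i\subseteq L$, and symmetrically $U_i\subseteq L$. Put $A_i=B_i=L$, and let $\zeta_i$ be the name of $L$. Every value $w_{i,e}^a$ in $(I,J)$ comes from a point of $U_i\cup V_i$, so ($iii$) follows from Lemma~\ref{lem:lines}(a). There are at most $d\,2^r$ possible descriptions.

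\emph{Other shared blocks.} Put $A_i=\bigcap_{v\in V_i}\Gamma(v)$ and $B_i=\bigcap_{u\in A_i}\Gamma(u)$. If $V_i=\{v\}$, then $A_i=\Gamma(v)$. If $V_i$ has two distinct non-collinear points, then $1\le|A_i|\le2$ by Lemma~\ref{lem:lines}(d). In the remaining case, Lemma~\ref{lem:lines}(c) shows that $V_i$ and $A_i$ lie on one line $L$. A point of $U_i$ differs from some point of $V_i$, so the color of $L$ is free and $A_i=L$. Hence there are at most $3|\Omega|^2\,2^r$ possible descriptions.

There are at most $2^t$ choices for the set of blocks of the last kind, and it has $o(t)$ members by Lemma~\ref{lem:visible}. So the number of maximal biclusters is at most
\begin{equation*}
2^{2t+2}\cdot2^t\cdot(d\,2^r)^t\cdot\left(3|\Omega|^2\right)^{o(t)}=2^{1299ht+o(\nu)}=2^{(1-1/1300)\nu+o(\nu)}. \qedhere
\end{equation*}
\end{proof}

\subsection{The dichotomy}

\begin{theorem}
\label{thm:dichotomy}
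Let $\mathcal{C}$ be a hereditary class of similarity relations, and let $N$ denote the input size in Problem~2, where missing entries are permitted.
\begin{enumerate}
\item[(a)] If $\mathcal{C}$ has bounded breadth, Problem~2 can be solved with polynomial delay and polynomial memory.
\item[(b)] If $\mathcal{C}$ has unbounded breadth and SETH holds, Problem~2 cannot be solved in total time $(q+1)^{1+1/1300}N^{O(1)}$, even for $minRow=1$. In particular, it cannot be solved with polynomial delay.
\item[(c)] If $\mathcal{C}$ contains all spiders and SETH holds, the exponent in (b) can be replaced by any constant smaller than 2.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:alg}. Let the breadth be unbounded. Put $\theta=1/2$ if $\mathcal{C}$ contains all spiders. Otherwise, it contains all cocktail parties by Lemma~\ref{lem:ramsey}, and we put $\theta=1-1/1300$. For both (b) and (c), it suffices to exclude an algorithm with total time $(q+1)^\gamma N^{O(1)}$, where $\gamma>0$ and $\gamma\theta<1$. Suppose that one exists, and choose $\delta>0$ with $\gamma\theta<1-3\delta$.

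Given a $\kappa$-CNF formula, apply Lemma~\ref{lem:sparse} with this $\delta$. For each resulting formula $\varphi$, build its matrix, for which $N=2^{o(\nu)}$, and run the algorithm for $2^{(1-3\delta)\nu}$ steps. If $\varphi$ is unsatisfiable and $\nu$ is large, the run ends within this budget, by Lemma~\ref{lem:spider} or Lemma~\ref{lem:cocktail}. So, if the run does not end, $\varphi$ is satisfiable. If it ends, we decide satisfiability from its output by Lemma~\ref{lem:sat}. The overall time is $2^{(1-2\delta)\nu+o(\nu)}=O(2^{(1-\delta)\nu})$. Since $\delta$ does not depend on $\kappa$, this contradicts SETH.
\end{proof}

Missing entries are not needed in (b) and (c) if $\mathcal{C}$ is closed under adding a value that is dissimilar to all others. We then replace each $\bot$ by its own value of this kind. Each replaced cell becomes a maximal $1\times1$ bicluster, and the other maximal biclusters do not change. So $q$ grows by at most $nm$. Together with Lemma~\ref{lem:norm}, this gives the following consequence.

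\begin{corollary}
Assume SETH. Fix a norm on $\mathbb{R}^D$ and $\epsilon>0$, and let $\mathcal{C}$ consist of the relations $\|x-y\|\le\epsilon$ on finite sets of vectors. With the relation given as a table, Problem~2 has a polynomial-delay algorithm if and only if the norm is polyhedral. This holds with or without missing entries.
\end{corollary}

For the Euclidean plane, the hard instances can also be written with explicit numbers.

\begin{corollary}
Under SETH, the maximal biclusters whose entries satisfy $|x-y|\le\epsilon$ pairwise cannot be enumerated with polynomial delay in complex matrices. This holds even when no entry is missing, all entries are Gaussian integers, and $\epsilon$ is an integer given in the input.
\end{corollary}
\begin{proof}
To realize a cocktail party with $s\ge2$ pairs, take a regular $2s$-gon of radius $4s^2$ centered at 0. Opposite vertices are at distance $8s^2$. All other distances are at most $8s^2\cos(\pi/(2s))\le8s^2-8$. Move each vertex by at most 1 to a Gaussian integer, and put $\epsilon=8s^2-4$. Then exactly the opposite vertices are dissimilar. Replace the missing entries by distinct positive multiples of $20s^2$, and apply the proof of Theorem~\ref{thm:dichotomy} to this matrix.
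\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We showed that maximal perturbed CTV biclusters can be enumerated with the four key properties and without a symbol table. The reason is that two entries of a bicluster, its minimum and its maximum, determine all the values compatible with it. The same algorithm works whenever a bounded number of entries suffices. For hereditary classes of relations, with missing entries permitted and under SETH, there is no other efficient case. In practical terms, vector measurements of fixed dimension can be mined efficiently with the maximum norm or the Manhattan norm. Under SETH, they cannot be with the Euclidean norm, already in dimension two.

Our results are worst-case bounds, and we have not evaluated Seed-Close experimentally. For matrices with many rows, it would be useful to reduce the term $O(n^2m^3)$ spent on finding the roots. We did not optimize the constant $1/1300$, and we do not know the best exponent of $q$ for cocktail parties. Finally, perturbed biclusters with coherent values \cite{VeronezeEtAl2017} are not defined by a similarity between single entries, so our dichotomy does not cover them.

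\end{document}
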